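# The linear form of optimal reinsurance under uncertainty: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balbás, Balbás, Balbás and Heras studied optimal reinsurance when claims are bounded and each party's priors have densities below a given square-integrable function. For risk and premium based on the robust CVaR, they proved that the problem is equivalent to a linear program which is solvable and has no duality gap. They assumed positive confidence levels and bounds given by simple functions. We prove this theorem without either assumption, by writing down the solutions of the reinsurance problem, its dual and its double-dual. The proof uses no compactness, separation, minimax or martingale theorem, and it shows that this model always has an optimal bang-bang contract. For general risk measures we add short proofs of their duality theorems, provided that the premium has a non-negative weight in the objective, and of their bang-bang approximation theorem.

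**Key words.** Optimal Reinsurance, Ambiguity, Robust CVaR, Linear Programming, Duality Gap, Bang-Bang Solution.

**A.M.S. Classification.** 91G05, 90C05, 90C48. **JEL Classification.** G22.

## 1. Introduction

The theory of optimal reinsurance goes back to Borch (1960) and Arrow (1963), and most of it takes the distribution of claims as known. Balbás et al. (2015), henceforth BBBH, gave the insurer and the reinsurer separate sets of priors and took the derivative of the retained risk as the decision variable. Their paper culminates in Theorem 10 and its companion Proposition 8 (we use the numbering of the working-paper version). These results concern the robust Conditional Value at Risk (CVaR). They say that the linear double-dual problem is solvable, has no gap with the dual, and yields an optimal contract. The confidence levels must be positive, and the bounds on the priors and on the decision variable must be simple functions.

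The only proof of this theorem known to us is the original one. It first obtains a dual solution from Lagrange duality with measure-valued multipliers. It then approximates both linear programs along a filtration of finite σ-algebras and passes to the limit in twelve steps, using the theorems of Doob, Ascoli and Alaoglu.

Our objective is to replace that argument with a direct verification. Two observations suffice. First, the two nested density constraints that define the robust CVaR amount to a single upper bound. Second, under a single upper bound, the same density is the worst case for every non-decreasing loss. The objective function is therefore affine on the feasible set, and all three problems can be solved explicitly. The restrictions to simple functions and positive confidence levels play no role.

The ingredients have precedents. Lemma 1 is a form of the Neyman–Pearson lemma, or bathtub principle (Lieb and Loss, 2001, Theorem 1.14). For a constant bound it gives the CVaR formula of Rockafellar and Uryasev (2002), and priors with bounded densities are familiar in robust Bayesian statistics (Lavine, 1991). It is also known that a constant bound on the likelihood ratio merely shifts the confidence level (see Liu et al., 2022), which is the constant case of Lemma 2. Minimizing an affine objective layer by layer is the standard method for distortion risk measures (Cui et al., 2013; Assa, 2015; Zhuang et al., 2016; Cheung and Lo, 2017). Step (i) of our main proof follows Assa's argument. Bernard et al. (2026) develop the corresponding linear programs and their duals on a finite grid with finitely many priors. For more general coherent risk measures, Cheung et al. (2019) first apply a minimax theorem. Our contribution is to show that the elementary ingredients alone settle the infinite-dimensional theorem of BBBH, with formulas for all its multipliers.

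Section 2 presents the model and the two lemmas. Section 3 proves the main result, Theorem 3. The next two sections are not needed for it and cover the other contributions of BBBH. Section 4 proves their Theorems 4 and 5 under a sign condition that their proof also uses, and Section 5 proves their Theorem 7. Section 6 concludes. No result of BBBH is used anywhere.

## 2. The optimal reinsurance problem

Total claims take values in $[0,M]$, with $0<M<\infty$. Let $\mathbb P_0$ be any Borel probability on this interval and $\mathbb E$ its expectation. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,M]$ with the Lebesgue measure, and $\chi_A$ for the indicator of $A$. Relations in $L^2(\mathbb P_0)$ or $L^2[0,M]$ hold almost everywhere for the corresponding measure.

### 2.1. The decision variable

For $x\in L^2[0,M]$ and $z\in L^2(\mathbb P_0)$ put
$$Jx(t)=\int_0^t x(s)\,ds,\qquad J^*z(s)=\mathbb E\big(z\chi_{(s,M]}\big).\tag{1}$$
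Both functions are bounded and defined at every point of $[0,M]$. Fubini's theorem gives
$$\mathbb E(z\,Jx)=\langle x,J^*z\rangle .\tag{2}$$

Fix a measurable $H$ with $0\le H\le1$. The feasible contracts form the set
$$F=\{x\in L^2[0,M]:\ H\le x\le 1\}.$$
For $x\in F$, the retained risk $Jx$ and the ceded risk $J(1-x)$ are non-decreasing. A contract is *bang-bang* if $x(s)\in\{H(s),1\}$ for almost every $s$.

### 2.2. The sets of priors

For $Q\in L^2(\mathbb P_0)$ with $Q\ge1$, let
$$B(Q)=\{z\in L^2(\mathbb P_0):\ 0\le z\le Q,\ \mathbb E z=1\}.$$
Fix $R,\tilde R\ge 1$ in $L^2(\mathbb P_0)$. The insurer's priors are the probabilities with density in $B(R)$, and the reinsurer's are those with density in $B(\tilde R)$.

**Lemma 1.** *Let $Q\in L^2(\mathbb P_0)$, $Q\ge1$. There exist $q\in[0,M]$ and $z_Q\in B(Q)$ such that, for every non-decreasing $y:[0,M]\to\mathbb R$,*
$$\max_{z\in B(Q)}\mathbb E(yz)=\mathbb E(yz_Q)=y(q)+\mathbb E\big(Q\,(y-y(q))^+\big).\tag{3}$$
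*Moreover, $J^*z_Q=\min\{1,J^*Q\}$.*

*Proof.* The function $J^*Q$ is non-increasing and right-continuous, and it vanishes at $M$. Let $q$ be the first point of $[0,M]$ at which it is at most $1$. Then
$$\mathbb E(Q\chi_{(q,M]})\le1\le\mathbb E(Q\chi_{[q,M]}).$$
The second inequality follows by taking the left limit at $q$ if $q>0$, and from $Q\ge1$ if $q=0$. Hence $z_Q=Q(\chi_{(q,M]}+\theta\chi_{\{q\}})$ lies in $B(Q)$ for some $\theta\in[0,1]$.

Every $z\in B(Q)$ satisfies
$$z\,(y-y(q))\le Q\,(y-y(q))^+,$$
and equality holds for $z=z_Q$ because $y$ is non-decreasing. Taking expectations gives (3). Finally, $J^*z_Q=1<J^*Q$ on $[0,q)$, and $J^*z_Q=J^*Q\le1$ on $[q,M]$. □

### 2.3. The risk function and the premium principle

For a prior $p$ and a confidence level $0\le\mu<1$,
$$CVaR_{(p,\mu)}(y)=\sup\Big\{-\mathbb E_p(y\zeta):\ \mathbb E_p\zeta=1,\ 0\le\zeta\le\tfrac1{1-\mu}\Big\}.$$
The robust CVaR, denoted $RCVaR_{(R,\mu)}(y)$, is the supremum of this quantity over $dp=g\,d\mathbb P_0$ with $g\in B(R)$. Put
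$$\Delta(R,\mu)=\Big\{z\in L^2(\mathbb P_0):\ \mathbb Ez=1,\ 0\le z\le\tfrac g{1-\mu}\text{ for some }g\in B(R)\Big\}.\tag{4}$$
The substitution $z=g\zeta$ (conversely $\zeta=z/g$, with $0/0=0$) gives
$$RCVaR_{(R,\mu)}(-y)=\sup_{z\in\Delta(R,\mu)}\mathbb E(yz).\tag{5}$$

**Lemma 2.** *If $R\in L^2(\mathbb P_0)$, $R\ge1$ and $0\le\mu<1$, then $\Delta(R,\mu)=B\big(R/(1-\mu)\big)$.*

*Proof.* The inclusion $\subset$ follows from $g\le R$. Conversely, let $z\in B(R/(1-\mu))$. Then $0\le(1-\mu)z\le R$ and $\mathbb E((1-\mu)z)\le1\le\mathbb ER$. Some convex combination $g$ of $(1-\mu)z$ and $R$ therefore has mean $1$, and it satisfies $(1-\mu)z\le g\le R$. □

In the *robust CVaR model*, the insurer's risk function and the reinsurer's premium principle are
$$\rho=RCVaR_{(R,\mu)},\qquad \Upsilon(y)=\alpha\,\mathbb Ey+\beta\,RCVaR_{(\tilde R,\tilde\mu)}(-y),\tag{6}$$
with $\alpha,\beta\ge0$ and $\mu,\tilde\mu\in[0,1)$.

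### 2.4. The global problem

Let $w>0$ be the weight that the insurer gives to worst-case expected wealth. Let $E_\rho$ be the constant with $\rho(y+a)=\rho(y)-aE_\rho$ for all real $a$, and put $c=E_\rho+w$. The optimal reinsurance problem, numbered (25) in BBBH, is
$$\operatorname*{Min}_{x\in F}\ \ \Phi(x)=\rho(-Jx)+w\sup_{f\in B(R)}\mathbb E(f\,Jx)+c\,\Upsilon\big(J(1-x)\big).\tag{7}$$

## 3. The linear problems

Throughout this section $\rho$ and $\Upsilon$ are given by (6), so $c=1+w$. Put $C=c\alpha\,\mathbb E(J1)$. The dual problem, numbered (39) in BBBH, is
$$\left\{\begin{aligned}
&\text{Max}\ \ \langle H,\lambda_d\rangle-\langle1,\lambda_u\rangle+c\beta\langle1,J^*\gamma\rangle+C\\
&\lambda_d-\lambda_u=J^*(z+wf-c\alpha-c\beta\gamma),\qquad\lambda_d,\lambda_u\ge0\\
&f,g\in B(R),\qquad h\in B(\tilde R)\\
&\mathbb Ez=\mathbb E\gamma=1,\qquad0\le z\le\tfrac g{1-\mu},\qquad0\le\gamma\le\tfrac h{1-\tilde\mu},
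\end{aligned}\right.\tag{8}$$
with $\lambda_d,\lambda_u\in L^2[0,M]$ and $f,z,g,\gamma,h\in L^2(\mathbb P_0)$. The double-dual problem, numbered (40) there, is
$$\left\{\begin{aligned}
&\text{Min}\ \ \Psi(\lambda)=C-c\alpha\,\mathbb E(J\lambda_1)+\lambda_2+\mathbb E(R\lambda_3)\\
&\qquad\qquad\qquad+\lambda_4+\lambda_6+\mathbb E(R\lambda_7)+\lambda_8+\lambda_{10}+\mathbb E(\tilde R\lambda_{11})\\
&H\le\lambda_1\le1,\qquad wJ\lambda_1\le\lambda_2+\lambda_3\\
&J\lambda_1\le\lambda_4+\lambda_5,\qquad\tfrac{\lambda_5}{1-\mu}\le\lambda_6+\lambda_7\\
&c\beta J(1-\lambda_1)\le\lambda_8+\lambda_9,\qquad\tfrac{\lambda_9}{1-\tilde\mu}\le\lambda_{10}+\lambda_{11}\\
&\lambda_3,\lambda_5,\lambda_7,\lambda_9,\lambda_{11}\ge0,
\end{aligned}\right.\tag{9}$$
where $\lambda_1\in L^2[0,M]$, the variables with even index are real numbers, and the others lie in $L^2(\mathbb P_0)$.

All three problems are solved in terms of the bounded function
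$$u=\min\Big\{1,\frac{J^*R}{1-\mu}\Big\}+w\min\{1,J^*R\}-c\alpha J^*1-c\beta\min\Big\{1,\frac{J^*\tilde R}{1-\tilde\mu}\Big\}.\tag{10}$$
Its value at $s$ is the cost of retaining the marginal claim at level $s$ minus the cost of ceding it.

**Theorem 3.** *Consider the robust CVaR model (6), with $H$ measurable, $0\le H\le1$, $R,\tilde R\ge1$ in $L^2(\mathbb P_0)$, $\mu,\tilde\mu\in[0,1)$, $\alpha,\beta\ge0$ and $w>0$.*

*a) Problems (7), (8) and (9) are solvable and have the same optimal value.*

*b) The solutions of (7) are exactly the first components $\lambda_1$ of the solutions of (9).*

*c) A contract $x\in F$ solves (7) if and only if $x=H$ a.e. on $\{u>0\}$ and $x=1$ a.e. on $\{u<0\}$. In particular, the bang-bang contract $x^*=H\chi_{\{u>0\}}+\chi_{\{u\le0\}}$ is optimal.*

*Proof.* Apply Lemma 1 to $Q=R$, $R/(1-\mu)$ and $\tilde R/(1-\tilde\mu)$. Call the thresholds $q_1,q_2,q_3$ and the densities $f^*,z^*,\gamma^*$, respectively. Then $u=J^*(z^*+wf^*-c\alpha-c\beta\gamma^*)$. By Lemma 2 there are $g^*\in B(R)$ and $h^*\in B(\tilde R)$ with $z^*\le g^*/(1-\mu)$ and $\gamma^*\le h^*/(1-\tilde\mu)$.

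*(i) The reinsurance problem.* By (5) and (2), $\Phi(x)$ is the supremum of
$$\begin{aligned}L(x;f,z,\gamma)&=\mathbb E\big((z+wf)Jx\big)+c\,\mathbb E\big((\alpha+\beta\gamma)J(1-x)\big)\\&=\langle x,J^*(z+wf-c\alpha-c\beta\gamma)\rangle+c\beta\langle1,J^*\gamma\rangle+C\end{aligned}$$
over $f\in B(R)$, $z\in\Delta(R,\mu)$ and $\gamma\in\Delta(\tilde R,\tilde\mu)$. For $x\in F$ both $Jx$ and $J(1-x)$ are non-decreasing, so Lemmas 1 and 2 give
$$\Phi(x)=L(x;f^*,z^*,\gamma^*)=V+\langle x-H,u^+\rangle+\langle1-x,u^-\rangle,\tag{11}$$
where
$$V=\langle H,u^+\rangle-\langle1,u^-\rangle+c\beta\langle1,J^*\gamma^*\rangle+C.$$
The last two terms of (11) are non-negative, and they vanish exactly for the contracts described in c). This proves c) and shows that (7) has value $V$.

*(ii) The dual.* At any feasible point of (8) we have $\langle H,\lambda_d\rangle-\langle1,\lambda_u\rangle\le\langle x^*,\lambda_d-\lambda_u\rangle$. The objective is therefore at most $L(x^*;f,z,\gamma)\le\Phi(x^*)=V$. It equals $V$ at the feasible point
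$$(\lambda_d,\lambda_u,f,z,g,\gamma,h)=(u^+,u^-,f^*,z^*,g^*,\gamma^*,h^*).$$

*(iii) The double-dual.* Let $\lambda$ be feasible for (9) and put $x=\lambda_1$. Multiplying the constraints by the starred densities and taking expectations gives
$$\begin{aligned}
w\,\mathbb E(f^*Jx)&\le\lambda_2+\mathbb E(f^*\lambda_3)\le\lambda_2+\mathbb E(R\lambda_3),\\
\mathbb E(z^*Jx)&\le\lambda_4+\tfrac{\mathbb E(g^*\lambda_5)}{1-\mu}\le\lambda_4+\lambda_6+\mathbb E(R\lambda_7),\\
c\beta\,\mathbb E\big(\gamma^*J(1-x)\big)&\le\lambda_8+\tfrac{\mathbb E(h^*\lambda_9)}{1-\tilde\mu}\le\lambda_8+\lambda_{10}+\mathbb E(\tilde R\lambda_{11}).
\end{aligned}\tag{12}$$
Add these three lines to the identity $c\alpha\,\mathbb E(J(1-x))=C-c\alpha\,\mathbb E(Jx)$. By (11), the result is $\Phi(\lambda_1)\le\Psi(\lambda)$.

Conversely, given $x\in F$, put $\lambda_1=x$, $\lambda_6=\lambda_{10}=0$ and
$$\begin{aligned}
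\lambda_2&=wJx(q_1),&\lambda_3&=(wJx-\lambda_2)^+,\\
\lambda_4&=Jx(q_2),&\lambda_5&=(Jx-\lambda_4)^+,&\lambda_7&=\tfrac{\lambda_5}{1-\mu},\\
\lambda_8&=c\beta J(1-x)(q_3),&\lambda_9&=\big(c\beta J(1-x)-\lambda_8\big)^+,&\lambda_{11}&=\tfrac{\lambda_9}{1-\tilde\mu}.
\end{aligned}$$
These functions are bounded, and $\lambda$ satisfies the constraints of (9). Formula (3), applied to $y=wJx$, $Jx$ and $c\beta J(1-x)$, says that the two ends of each line of (12) are equal. Hence $\Psi(\lambda)=\Phi(x)$.

We have shown that, for every $x\in F$,
$$\Phi(x)=\min\{\Psi(\lambda):\ \lambda\text{ feasible for (9)},\ \lambda_1=x\}.$$
Together with (i) and (ii), this proves a) and b). □

**Remark 1.** Parts a) and b) contain Theorem 10 and Proposition 8 of BBBH. Their Theorem 10 requires in addition that $\mu,\tilde\mu>0$ and that $H$, $R$ and $\tilde R$ be simple functions.

## 4. Dual approach for general risk measures

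We now drop (6). As in BBBH, let
$$\rho(y)=\max_{z\in\Delta_\rho}\{-\mathbb E(yz)\},\qquad\Upsilon(y)=\max_{\eta\in\Delta_\Upsilon}\{-\mathbb E(y\eta)\},\tag{13}$$
where $\Delta_\rho$ and $\Delta_\Upsilon$ are non-empty, convex, weakly compact subsets of $L^2(\mathbb P_0)$, on each of which $\mathbb E$ is constant.

The worst case may now depend on the contract, so we use two standard facts. Closed bounded convex subsets of a Hilbert space are weakly compact, and a lower (upper) semicontinuous function on a compact set attains its minimum (maximum). In particular, $F$ and $K=B(R)\times\Delta_\rho\times\Delta_\Upsilon$ are weakly compact.

For $k=(f,z,\eta)\in K$ put $u_k=J^*(z+wf+c\eta)$. The two duals, numbered (26) and (33) in BBBH, are
$$\operatorname*{Max}_{k\in K}\ \ D(k)=\langle H,u_k^+\rangle-\langle1,u_k^-\rangle-c\langle1,J^*\eta\rangle\tag{14}$$
and
$$\left\{\begin{aligned}&\text{Max}\ \ \langle H,\lambda_d\rangle-\langle1,\lambda_u\rangle-c\langle1,J^*\eta\rangle\\&k\in K,\qquad\lambda_d-\lambda_u=u_k,\qquad\lambda_d,\lambda_u\ge0\ \text{ in }L^2[0,M].\end{aligned}\right.\tag{15}$$

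**Theorem 4.** *Assume (13) and $c\ge0$.*

*a) Problems (7), (14) and (15) are solvable and have the same optimal value.*

*b) Feasible points $x$ and $(f,z,\eta,\lambda_d,\lambda_u)$ solve (7) and (15) if and only if*
$$\left\{\begin{aligned}
&\mathbb E(f\,Jx)\ge\mathbb E(f'Jx)&&\forall f'\in B(R)\\
&\mathbb E(z\,Jx)\ge\mathbb E(z'Jx)&&\forall z'\in\Delta_\rho\\
&c\,\mathbb E\big(\eta\,J(1-x)\big)\le c\,\mathbb E\big(\eta'J(1-x)\big)&&\forall\eta'\in\Delta_\Upsilon\\
&\lambda_d(x-H)=\lambda_u(1-x)=0.
\end{aligned}\right.\tag{16}$$
*Points $x\in F$ and $k\in K$ solve (7) and (14) if and only if (16) holds with $\lambda_d=u_k^+$ and $\lambda_u=u_k^-$.*

The proof uses the classical device of making one side of a minimax problem strictly convex (see Ekeland and Temam, 1976, Chapter VI).

*Proof.* Put
$$G(x,k)=\mathbb E\big((z+wf)Jx\big)-c\,\mathbb E\big(\eta J(1-x)\big)=\langle x,u_k\rangle-c\langle1,J^*\eta\rangle.$$
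This function is affine and weakly continuous in each variable separately. We have $\Phi(x)=\max_KG(x,\cdot)$ because $c\ge0$, and $D(k)=\min_FG(\cdot,k)$. Hence $\Phi$ is weakly lower semicontinuous and $D$ is weakly upper semicontinuous, so (7) and (14) are solvable.

At feasible points, the objective of (7) minus that of (15) equals
$$\big[\Phi(x)-G(x,k)\big]+\langle x-H,\lambda_d\rangle+\langle1-x,\lambda_u\rangle.$$
Each term is non-negative, and all three vanish exactly when (16) holds. Moreover, $D(k)$ is the objective of (15) at $(k,u_k^+,u_k^-)$. Both a) and b) will therefore follow from $\min\Phi\le\max D$.

Fix $\varepsilon>0$. Put $G_\varepsilon(x,k)=G(x,k)+\varepsilon\langle x,x\rangle$ and $D_\varepsilon(k)=\min_FG_\varepsilon(\cdot,k)$. Pointwise minimization shows that this minimum is attained at
$$x(k)=\max\big\{H,\min\{1,-u_k/(2\varepsilon)\}\big\}.$$
The function $D_\varepsilon$ is weakly upper semicontinuous, so it has a maximizer $k_0\in K$. For $k\in K$ and $0\le t\le1$, let $k_t=(1-t)k_0+tk$ and $x_t=x(k_t)$. Then
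$$D_\varepsilon(k_0)\ge D_\varepsilon(k_t)=(1-t)G_\varepsilon(x_t,k_0)+tG_\varepsilon(x_t,k)\ge(1-t)D_\varepsilon(k_0)+tG(x_t,k).$$
For $t>0$ this gives $G(x_t,k)\le D_\varepsilon(k_0)\le\max D+\varepsilon M$. Since $|x_t-x_0|\le t|u_k-u_{k_0}|/(2\varepsilon)$, letting $t\downarrow0$ yields $G(x_0,k)\le\max D+\varepsilon M$. The contract $x_0$ does not depend on $k$, so $\min\Phi\le\Phi(x_0)\le\max D+\varepsilon M$. Now let $\varepsilon\downarrow0$. □

**Remark 2.** The condition $c\ge0$ holds for coherent, expectation bounded and deviation measures, since $E_\rho\in\{0,1\}$ for all of them. Theorems 4 and 5 of BBBH do not state it, but the epigraph reformulation in their proof needs it, and it cannot be omitted.

To see this, let $M=w=R=1$ and $H=0$, and let $\mathbb P_0$ be uniform on $\{0,1\}$. Take $\Delta_\rho=\{-2\}$ and $\Delta_\Upsilon=\{\eta:\mathbb E\eta=0,\ |\eta|\le2\}$. Then $c=-1$ and $\Phi(x)=\frac12\langle1,x\rangle-1$. Thus $\min\Phi=-1$, whereas $D(1,-2,0)=-\frac12$.

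## 5. On the approximation by bang-bang contracts

The chattering construction of control theory approximates every contract by bang-bang ones.

**Theorem 5.** *Assume (13). For every $x\in F$ there are bang-bang contracts $x_n\in F$, $n\ge1$, with $\sup_{[0,M]}|Jx_n-Jx|\le M/n$. Consequently $\Phi(x_n)\to\Phi(x)$.*

*Proof.* Divide $[0,M]$ into $n$ intervals of equal length, and let $[a,b]$ be one of them. As $\tau$ runs from $a$ to $b$, the quantity $(\tau-a)+\int_\tau^bH$ moves continuously from $\int_a^bH$ to $b-a$. It therefore equals $\int_a^bx$ for some $\tau$. Put $x_n=1$ on $[a,\tau)$ and $x_n=H$ on $[\tau,b)$.

Then $Jx_n=Jx$ at every division point, and $|x_n-x|\le1$ gives the stated bound. The sets $B(R)$, $\Delta_\rho$ and $\Delta_\Upsilon$ are bounded in $L^2(\mathbb P_0)$, so each term of $\Phi$ is a Lipschitz function of $Jx$. Hence $\Phi(x_n)\to\Phi(x)$. □

**Remark 3.** Taking $x$ optimal and passing to a subsequence gives $0\le\Phi(x_n)-\Phi(x)\le1/n$, which contains Theorem 7 of BBBH.

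## 6. Conclusions

In the robust CVaR model, the worst-case densities can be chosen once for all feasible contracts. The reinsurance objective is then affine, and the sign of the function (10) determines an optimal bang-bang contract. The positive and negative parts of that function give the dual multipliers, and three thresholds give the double-dual ones. This proves solvability and the absence of a duality gap for all square-integrable density bounds $R,\tilde R\ge1$, all measurable $0\le H\le1$ and all confidence levels in $[0,1)$.

For general risk measures we do not obtain explicit solutions. There, the duality theorems (for $c\ge0$) and the bang-bang approximation follow from short direct arguments.
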